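# Separating the Sparse and Low-Order Components of an Oversampled Impulse Response from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

If an impulse response is the sum of a response of order $r$ and a response with $s$ nonzero terms, its Hankel matrix is low rank plus sparse. When the poles may be arbitrarily close and the sparse terms are arbitrary, known polynomial-time methods need on the order of $rs$ samples to separate the components, for comparable $r$ and $s$. We prove that $O_K(r+s)$ samples suffice when the poles lie in a known compact set $K$ that neither contains nor surrounds the origin. The method is deterministic, alternates between the two components, and converges from the zero initial value.

For undamped systems with frequencies in $[-\pi+\gamma,\pi-\gamma]$, it needs $O((r+s)\gamma^{-1}\log(2/\gamma))$ samples. This is optimal up to the logarithm when $1/\gamma\le r\le s$. For poles within $2^{-C(r+s)}$ of one, it needs only $2r+2s$ samples, the identifiability limit. Dense noise is amplified by a factor exponential in $r+s$, and no method can avoid this when $r$ and $s$ are both proportional to the sample size.

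**Keywords:** alternating minimization, Hankel matrix, matrix decomposition, sparse interpolation with errors, structure pursuit

## 1. Introduction

Yan, Ye & Shen (2015) describe a matrix by its sparsest decomposition, the sum of a sparse and a low-rank matrix with the fewest effective degrees of freedom. One of their motivating examples, also considered by Chandrasekaran et al. (2011), is a linear time-invariant system made of a low-order part and a part with a sparse impulse response. Their theory concerns a global minimizer, whereas their alternating algorithm is shown only to reach a stationary point. This article asks whether the sparsest decomposition of such a system can be computed from a number of samples proportional to its degrees of freedom.

We observe
$$y_t=f_t+e_t+\xi_t,\qquad t=0,\dots,n-1. \tag{1}$$
Here $f$ satisfies a linear recurrence of order at most $r$, for instance $f_t=\sum_{j\le r}c_j\lambda_j^t$ with unknown poles $\lambda_j$. The sequence $e$ has at most $s$ nonzero entries, of arbitrary positions and sizes, and $|\xi_t|\le\sigma$. All quantities may be complex. The Hankel matrix $(f_{i+j})$ has rank at most $r$, and $(e_{i+j})$ has at most $s$ nonzero entries per row. The model has $2r+s$ continuous parameters.

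In the literature, worst-case guarantees involve the product $rs$. Deterministic results for matrix decomposition need incoherence and $rs=O(n)$ (Chandrasekaran et al., 2011; Hsu et al., 2011), as does the Hankel method of Zhang & Wang (2019). Chen & Chi (2014) and Fernandez-Granda et al. (2018) tolerate more errors, but assume random error positions and incoherent or separated frequencies.

Algebraic methods need no separation. Comer et al. (2012) decode from $2r(2s+1)$ samples. Kaltofen & Pernet (2014) and Kaltofen & Yang (2021) return a list of candidates from fewer samples, the latter from $\lfloor 4s/3+2\rfloor r$ evaluations of a sparse polynomial. These counts remain quadratic for comparable $r$ and $s$. Kaltofen & Pernet also observe that $2r+2s$ values at positive points determine a real sparse polynomial despite $s$ errors, which leaves the problem of decoding efficiently at that length.

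A spectral gap is known to help in two other settings. Wolf (1983) corrects impulses when the frequencies lie on the discrete Fourier grid. Donoho & Logan (1992) treat band-limited signals observed on the whole line, with errors of low local density.

In this article, we obtain a linear sample size for a finite record, with unknown poles off any grid and arbitrary errors. The only condition is that the poles lie in a known compact set that leaves a path open from the origin to infinity. Sampling a continuous-time system fast enough ensures this. To our knowledge, no polynomial-time guarantee of this kind was available.

The proof rests on one observation. The error of the current estimate of $f$, however small, is itself a system of order at most $2r$ with admissible poles. A fixed long filter damps every such system by a factor exponentially small in $n$. It is therefore enough to solve each of the two nonconvex subproblems within a factor $(n/k)^{O(k)}$, where $k=r+s$. Linear algebra and root finding achieve that accuracy.

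The error locator below is that of Welch & Berlekamp (1986), and the annihilating polynomial is Prony's. Iterating with approximate projections is familiar from Hegde et al. (2015), and approximating clustered frequencies by polynomials from Chen et al. (2016). What is new is their combination into a contraction that does not depend on pole separation, amplitudes or error positions.

Section 2 develops the method. Section 3 states the main results and lower bounds, and Section 4 gives two examples. The Appendix contains the proofs.

## 2. Proposed Method

We call $\{0,\dots,n-1\}$ the window. For a sequence $x$, let $\|x\|$ and $\|x\|_J$ be its largest modulus on the window and on a subset $J$. Let $\|x\|_0$ be its number of nonzero entries. A polynomial $E$ in the variable $t$ is regarded as a sequence, and $Ex$ is the entrywise product.

For a Laurent polynomial $a(z)=\sum_i a_iz^i$, put $\|a\|_1=\sum_i|a_i|$ and $(a(S)x)_t=\sum_i a_ix_{t+i}$, for those $t$ at which all terms are available. Let $K^d$ be the closed $d$-neighborhood of $K\subset\mathbb C$. A complex number is called rational if its real and imaginary parts are.

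### 2.1 Structure Decomposition

Let $K\subset\mathbb C\setminus\{0\}$ be nonempty and compact. Define $\mathcal L_r(K)$ as the set of sequences $f$ with $\chi(S)f=0$ for some monic $\chi$ of degree at most $r$ whose zeros lie in $K$. Repeated zeros are allowed. The recurrence extends $f$ to all integers, and a difference of two members of $\mathcal L_r(K)$ lies in $\mathcal L_{2r}(K)$.

The counterpart of the criterion of Yan, Ye & Shen (2015) is
$$\mathrm{Eff}_K(\theta)=\min\{2r+\|e\|_0:\ \theta=f+e,\ f\in\mathcal L_r(K),\ r\ge0\}.$$

In model (1) we assume $f\in\mathcal L_r(K)$ and take $r,s\ge1$. The model is *identifiable* if $f+e$ determines $f$.

### 2.2 Estimation

Put $k=r+s$ and $n=Ak$, where $A\ge16$. Fix $R\ge2$ and a rational $\kappa\in(0,1]$ such that $K^{4\kappa}\subset\{1/R\le|z|\le R\}$. We write
$$\alpha\lesssim\beta\quad\text{if}\quad \alpha\le (AR/\kappa)^{ck}\beta\ \text{ for an absolute constant }c.$$
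In particular $n\lesssim1$, and $n^j/j!\le A^je^k\lesssim1$ for $j\le3k$.

A *filter bank* on an interval $J$ of the window, with parameters $(\varepsilon,U)$, assigns to each $t\in J$ a Laurent polynomial $w_t(z)=\sum_iw_{t,i}z^i$ with rational coefficients such that
$$w_{t,0}=1,\qquad |w_t(z)|\le\varepsilon\ \text{ on }K^{4\kappa},\qquad \|w_t\|_1\le U.$$
The bank *reads* the indices $t+i$ with $w_{t,i}\ne0$, which must lie in the window. With $p_j(t)=(t/n)^j$, it defines the seminorm
$$N(x)=\Big(\sum_{t\in J}\sum_{j=0}^{2s}\big|(w_t(S)(p_jx))_t\big|^2\Big)^{1/2}. \tag{2}$$
This seminorm nearly vanishes on low-order sequences but detects sparse ones.

**Lemma 1** *The seminorm (2) has the following properties.*

*(i) $N(Eg)\lesssim\varepsilon\|E\|\|g\|$ for every $g\in\mathcal L_{2r}(K^{2\kappa})$ and every polynomial $E$ of degree at most $s$.*

*(ii) $N(x)\lesssim U\|x\|_{J'}$ if the bank reads only indices in $J'$.*

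*(iii) $\|v\|_J\lesssim N(v)$ if $\|v\|_0\le2s$.*

### 2.3 Method for Nonconvex Minimization

#### 2.3.1 A general case

We use two banks, on intervals $J_1$ and $J_2$, with parameters $(\varepsilon_1,U_1)$ and $(\varepsilon_2,U_2)$ and seminorms $N_1$ and $N_2$. The second bank must read only indices in $J_1$, and $|J_2|\ge4k$. Suitable banks are constructed in the proofs of Theorems 1 and 2. Fix also a finite rational set $F$ within Hausdorff distance $\kappa/2$ of $K$.

We use one result on root finding (Pan, 2002). Given a monic rational polynomial $a$ and $\delta\in(0,1)$, one can compute rational $\alpha_i$ with $\|a-\prod_i(z-\alpha_i)\|_1\le\delta$, in time polynomial in the bit length of $a$ and in $\log(1/\delta)$.

**Algorithm 1:**

**Step 1.** (Initialization) Set $\hat f=0$. Choose a number of cycles $I\ge1$ and put $\delta=2^{-I}$.

**Step 2.** (Sparse block) Put $x=y-\hat f$.

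- Let $\hat E$ minimize $N_1(Ex)$ over monic polynomials $E$ of degree $s$.
- Let $\hat\Omega$ consist of the $s$ indices of the window at which $|\hat E|$ is smallest.
- Let $\hat e$ minimize $N_2(x-v)$ over sequences $v$ supported on $\hat\Omega$. Round its real and imaginary parts to multiples of $\delta$.

**Step 3.** (Low-order block) Let $x$ be the restriction of $y-\hat e$ to $J_2$.

- Let $a$ minimize the Euclidean norm of $a(S)x$ over monic polynomials of degree $r$.
- Compute $\tilde a=\prod_i(z-\alpha_i)$ with $\|a-\tilde a\|_1\le\delta$. Let $a_{\rm in}$ be the product of the factors with $\mathrm{dist}(\alpha_i,F)\le3\kappa/2$.
- Let $\hat f$ be the orthogonal projection of $x$ onto the kernel of $a_{\rm in}(S)$. Extend it to the window by this recurrence.

**Step 4.** (Stopping rule) Repeat Steps 2 and 3, and return $\hat f$ after $I$ cycles.

Every minimization is a linear least squares problem. If its solution is not unique, we take the one of least norm.

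#### 2.3.2 A special case

Suppose $K=\{|z-1|\le\rho\}$ with rational $\rho<1$, and take $n=2r+2s$. Write $\Delta=S-1$. Let $\mathcal A$ be the set of monic polynomials of degree $r$ whose coefficients differ from those of $(z-1)^r$ by at most $3^r\rho$ in real and imaginary part.

**Algorithm 2:** Run Algorithm 1 with $J_1$ and $J_2$ equal to the window, and with two changes.

- In Step 2, let $N_1(x)$ and $N_2(x)$ be the Euclidean norms of $\Delta^{2r+s}x$ and $\Delta^{2r}x$.
- In Step 3, let $a_{\rm in}$ minimize over $a\in\mathcal A$ the largest absolute real or imaginary part of an entry of $a(S)x$. This is a linear program, and no roots are computed.

### 2.4 Computational Properties

The next three lemmas concern Algorithm 1 under model (1).

**Lemma 2** *If $g=f-\hat f\in\mathcal L_{2r}(K^{2\kappa})$ before Step 2, then*
$$\|\hat e-e\|_{J_2}\lesssim(\varepsilon_2+U_2\varepsilon_1)\|g\|+U_1U_2\sigma+\delta.$$

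**Lemma 3** *Step 3 returns $\hat f\in\mathcal L_r(K^{2\kappa})$ with*
$$\|\hat f-f\|_{J_2}\lesssim\|\hat e-e\|_{J_2}+\sigma+\delta\|f\|.$$

Let $X\ge1$ satisfy $\|g\|\le X\|g\|_{J_2}$ for all $g\in\mathcal L_{2r}(K^{2\kappa})$. If $J_2$ is the whole window, $X=1$ will do.

**Lemma 4** *There is an absolute constant $c_0$ with the following property. Put $Q=(AR/\kappa)^{c_0k}$ and $G=QXU_1U_2$, and suppose*
$$QX(\varepsilon_2+U_2\varepsilon_1)\le\tfrac12. \tag{3}$$
*Then the model is identifiable. For every $b\ge1$, Algorithm 1 with $I=\lceil b+\log_2(8G^2(1+\|y\|))\rceil$ returns $\hat f$ with*
$$\|\hat f-f\|\le3G\sigma+2^{-b}.$$
*For rational $y$, its running time is polynomial in $n$, $b$, $\log G$ and the bit lengths of $y$, $\kappa$, $F$ and the banks.*

## 3. Theory

We say that $f$ is *recovered in polynomial time with noise factor $G$* if a deterministic algorithm does the following. Given $r$, $s$, $b$ and any rational $y$ obeying (1), it returns $\hat f$ with
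$$\|\hat f-f\|\le G\sigma+2^{-b},$$
in time polynomial in $n$, $b$ and the bit length of $y$. The algorithm may depend on $K$ but is not told $\sigma$.

Irrational data can be rounded, with the rounding counted in $\xi$. Noiseless data thus yield $b$ binary places of $f$ from $b+\log_2G+O(1)$ binary places of $y$.

**Assumption A:** (No winding) The set $K$ is nonempty and compact, and the origin lies in the unbounded component of $\mathbb C\setminus K$.

Examples include every nonempty compact set that misses a closed ray from the origin.

**Theorem 1** *Under Assumption A there are constants $A_K$ and $C_K$ such that, whenever $n\ge A_K(r+s)$, the model is identifiable and $f$ is recovered in polynomial time with noise factor $C_K^{\,r+s}$.*

In Hankel terms, the rank and the number of corrupted entries per row may both be proportional to the size of the matrix.

**Corollary 1** *Under Assumption A, suppose $n\ge2A_K$ and $\mathrm{Eff}_K(\theta)\le n/(2A_K)$. Then the sparsest decomposition of $\theta$ is unique. Without knowledge of its order or sparsity, it can be computed to accuracy $2^{-b}$ in time polynomial in $n$, $b$ and $\log(2+\|\theta\|)$. If both components have rational entries of at most $b$ bits, it can be computed exactly in such time.*

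For undamped systems we can track the dependence on $K$. Let $\Gamma_\gamma=\{e^{i\omega}:|\omega|\le\pi-\gamma\}$.

**Theorem 2** *There is an absolute constant $C$ with the following property. If $K=\Gamma_\gamma$ with $0<\gamma\le1$, and*
$$n\ge C(r+s)\gamma^{-1}\log(2/\gamma),$$
*then the model is identifiable and $f$ is recovered in polynomial time, uniformly in $\gamma$, with noise factor $(2/\gamma)^{C(r+s)}$.*

For poles very close to one, no constant factor is lost in the sample size.

**Theorem 3** *There is an absolute constant $C$ with the following property. If $K=\{|z-1|\le2^{-C(r+s)}\}$ and $n\ge2r+2s$, then the model is identifiable and $f$ is recovered in polynomial time with noise factor $2^{C(r+s)}$.*

The following lower bounds hold regardless of computation. Parts (i) and (ii) adapt standard examples; see Donoho & Stark (1989) and Comer et al. (2012).

**Theorem 4** *(i) If $K$ has at least $2r$ points and $n<2r+2s$, the model is not identifiable.*

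*(ii) Let $K=\Gamma_\gamma$ with $0\le\gamma\le1$. Put $q=\min(2r,\lfloor\pi/\gamma\rfloor)$, with $q=2r$ if $\gamma=0$. If $n<q(2s+1)$, the model is not identifiable.*

*(iii) For every $K$ and every $n>s$, each estimator has worst-case error $\|\hat f-f\|$ at least $\sigma\exp\{s(r-1)/n\}$.*

By (i), the sample size in Theorem 3 is exactly optimal, and that in Theorem 1 has optimal order for infinite $K$.

By (ii), Theorem 2 is optimal up to its logarithm when $1/\gamma\le r\le s$. Together with Theorem 1, part (ii) also gives a dichotomy. For a nonempty closed subset $K$ of the unit circle, $O_K(r+s)$ samples suffice if and only if $K$ is not the whole circle.

By (iii), a noise factor polynomial in $n$ is possible only if $rs=O(n\log n)$. When $r$ and $s$ are both proportional to $n$, the factor must be exponential in $n$, as it is in Theorem 1.

The constant $A_K$ is not shown to stay bounded as $K$ approaches zero or infinity. In particular, we do not obtain one constant for all positive poles.

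## 4. Examples

### 4.1 Sampled Continuous-Time Systems

Suppose a continuous-time system has poles $\mu_1,\dots,\mu_r$ and is sampled at an interval $h$ with $h\max_j|\mu_j|\le3$. The discrete poles $e^{h\mu_j}$ lie in $K=\{e^z:|z|\le3\}$, which misses $(-\infty,0]$ because $3<\pi$. Theorem 1 then applies with absolute constants. The system may be stable or unstable, and its poles may coincide.

### 4.2 Sparse Polynomial Interpolation with Errors

Theorem 3 gives an efficient decoder at the length identified by Kaltofen & Pernet (2014), provided that the evaluation points are powers of a base close to one. Other bases are not covered at this length.

**Corollary 2** *Let $\Phi$ be a complex polynomial of degree at most $D$, where $D\ge1$, with at most $r$ terms. Suppose its nonzero coefficients have moduli in $[2^{-b},2^b]$. Put $\alpha=1+2^{-C(r+s)}/(2D)$, with $C$ from Theorem 3. Suppose the values $\Phi(\alpha^t)$, $0\le t<2r+2s$, are available to any requested precision, and at most $s$ of them are wrong. Then the exponents of $\Phi$ can be found exactly, and its coefficients within $2^{-b}$, in time polynomial in $r$, $s$, $b$ and $\log D$.*

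## Appendix

We begin with three elementary estimates.

**Lemma 5** *Let $t_0,\dots,t_j$ be distinct indices of the window. Write $\prod_{i=1}^j(t-t_i)/(t_0-t_i)=\sum_{i\le j}c_ip_i(t)$. Then $\sum_i|c_i|\le(4n)^j/j!$. Hence every polynomial $E$ of degree at most $j$ satisfies*
$$\|E\|\le(j+1)\frac{(4n)^j}{j!}\max_i|E(t_i)|.$$
*Also, a monic $E$ of degree $s<n$ satisfies $\|E\|\ge s!/2^s$.*

**Proof of Lemma 5:** The absolute coefficients of the numerator in the basis $(p_i)$ sum to at most $(2n)^j$. If $l$ of the nodes lie below $t_0$, the denominator has modulus at least $l!(j-l)!\ge j!/2^j$. This proves the first claim, and Lagrange interpolation gives the second. The third follows from $\Delta^sE=s!$. ∎

**Lemma 6** *Let $\chi$ be monic of degree $d\le2k$, with zeros $\lambda_1,\dots,\lambda_d$ of modulus at most $R$. Let $\varphi$ be holomorphic near the union $V$ of the closed discs of radius $\kappa/2$ about these zeros, with $|\varphi|\le M$ on $V$. Let $P$ be the polynomial of degree less than $d$ that interpolates $\varphi$ at the zeros, counted with multiplicity. Then $\|P\|_1\lesssim M$.*

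**Proof of Lemma 6:** The boundary of $V$ has length at most $\pi\kappa d$ and is at distance at least $\kappa/2$ from every zero. The divided differences therefore satisfy
$$|\varphi[\lambda_1,\dots,\lambda_j]|=\Big|\frac1{2\pi i}\int_{\partial V}\frac{\varphi(z)\,dz}{\prod_{l\le j}(z-\lambda_l)}\Big|\le dM(2/\kappa)^{j-1}.$$
Newton's formula gives $P=\sum_j\varphi[\lambda_1,\dots,\lambda_j]\prod_{l<j}(z-\lambda_l)$, and each product has $\|\cdot\|_1\le(1+R)^d$. ∎

**Lemma 7** *Let $a$ be any monic polynomial of degree $d$. Let $x$ be a sequence on an interval with more than $d$ and at most $n$ points. There is $x'$ on that interval with $a(S)x'=0$ and*
$$\|x-x'\|\le\binom{n+d}{d}^2\|a(S)x\|.$$

**Proof of Lemma 7:** Factor $a=a_+a_-$ into monic polynomials, where the zeros of $a_+$ have modulus greater than one and those of $a_-$ have modulus at most one. Let $d_-=\deg a_-$, and expand
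$$1/a_+(z)=\sum_{j\ge0}\beta_jz^j,\qquad 1/a_-(z)=z^{-d_-}\sum_{j\ge0}\beta'_jz^{-j}.$$
Multiplying geometric series shows that $|\beta_j|$ and $|\beta_j'|$ are at most the coefficient of $z^j$ in $(1-z)^{-d}$. Their sums over $j\le n$ are thus at most $\binom{n+d}{d}$.

Let the interval start at zero. Extend $v=a(S)x$ by zero to the right. Put $v'_t=\sum_j\beta_jv_{t+j}$ for $t\ge0$, and $v'_t=0$ for $t<0$. Then put $v''_t=\sum_j\beta'_jv'_{t-d_--j}$. All these sums are finite. For $t\ge0$ we have $a_-(S)v''=v'$ and $a_+(S)v'=v$. Take $x'=x-v''$. ∎

**Proof of Lemma 1:** For (i), it suffices to show that
$$|(w_t(S)(Eg))_t|\lesssim\varepsilon\|E\|\|g\|$$
for $t\in J$ and $\deg E\le3s$. Indeed, multiplying by $p_j$ adds at most $2s$ to the degree and does not increase the norm.

Put $\tau=\min(t,n-1-3k)$ and $w(z)=z^{t-\tau}w_t(z)=\sum_i\omega_iz^i$. Then $|w|\le R^{3k}\varepsilon$ on $K^{4\kappa}$. The quantity to be bounded is $(q(S)g)_\tau$, where
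$$q(z)=\sum_i\omega_iE(\tau+i)z^i=\sum_{j=0}^{3s}(\Delta^jE)(\tau)\,\frac{z^jw^{(j)}(z)}{j!}.$$
The second equality uses $E(\tau+i)=\sum_j(\Delta^jE)(\tau)\binom ij$, which holds for all integers $i$.

Since $\tau+3s<n$, we have $|(\Delta^jE)(\tau)|\le2^j\|E\|$. Cauchy's estimate on discs of radius $\kappa$ now gives $|q|\lesssim\varepsilon\|E\|$ on $K^{3\kappa}$.

Let $\chi$ annihilate $g$, with degree at most $2r$ and zeros in $K^{2\kappa}$. Lemma 6 gives $P$ of degree less than $2r$ with $\|P\|_1\lesssim\varepsilon\|E\|$, such that $q-P$ is $\chi$ times a Laurent polynomial. Hence $(q(S)g)_\tau=(P(S)g)_\tau$. The right side involves only indices in the window, which proves (i).

Part (ii) follows directly from (2).

For (iii), take $t\in J$ with $v_t\ne0$. Let $\ell$ be the Lagrange polynomial that equals one at $t$ and vanishes on the rest of the support of $v$. Its degree is less than $2s$. Since $w_{t,0}=1$, we have $(w_t(S)(\ell v))_t=v_t$. Expanding $\ell$ in the $p_j$ and using Lemma 5 gives $|v_t|\lesssim N(v)$. ∎

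**Proof of Lemma 2:** In Step 2, $x=g+e+\xi$. Put $\eta=\varepsilon_1\|g\|+U_1\sigma$. By Lemma 1(i) and (ii),
$$N_1(E(g+\xi))\lesssim\eta\|E\|\qquad\text{whenever }\deg E\le s. \tag{4}$$

Let $E_0$ be monic of degree $s$, with all its zeros in the window and vanishing on the support of $e$. Lemma 5 gives $\|E_0\|\le n^s\lesssim\|\hat E\|$. By minimality and (4),
$$N_1(\hat Ex)\le N_1(E_0x)=N_1(E_0(g+\xi))\lesssim\eta\|\hat E\|.$$
Applying (4) to $\hat E$ yields $N_1(\hat Ee)\lesssim\eta\|\hat E\|$. The sequence $\hat Ee$ has at most $s$ nonzero entries, so Lemma 1(iii) gives $\|\hat Ee\|_{J_1}\lesssim\eta\|\hat E\|$.

If $t\notin\hat\Omega$, then $|\hat E(t)|$ is the largest value of $|\hat E|$ on the $s+1$ points $\hat\Omega\cup\{t\}$. Lemma 5 gives $\|\hat E\|\lesssim|\hat E(t)|$. Therefore
$$|e_t|\lesssim\eta\qquad\text{for }t\in J_1\setminus\hat\Omega. \tag{5}$$

Let $e'$ equal $e$ on $\hat\Omega$ and zero elsewhere, and consider $\hat e$ before rounding. By minimality,
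$$N_2(\hat e-e)\le N_2(x-e')+N_2(x-e)\le2N_2(g+\xi)+N_2(e-e').$$
The second bank reads only indices in $J_1$. By Lemma 1 and (5), the right side is $\lesssim\varepsilon_2\|g\|+U_2\sigma+U_2\eta$. Since $\|\hat e-e\|_0\le2s$ and $U_1\ge1$, Lemma 1(iii) gives the claim. Rounding adds at most $\delta$. ∎

**Proof of Lemma 3:** Put $\nu=\|\hat e-e\|_{J_2}+\sigma+\delta\|f\|$, so that $\|x-f\|_{J_2}\le\nu$ in Step 3. Norms of filtered sequences in this proof refer to the entries computed from $J_2$.

Let $\chi$ annihilate $f$, with zeros in $K$. By adding factors, take its degree to be exactly $r$. Then $\|\chi(S)x\|\le(1+R)^r\nu$, and minimality gives $\|a(S)x\|\lesssim\nu$. Both $a$ and $\tilde a$ are monic, so $1\le\|a\|_1\le2\|\tilde a\|_1$. Consequently
$$\|\tilde a(S)f\|\le\|a(S)x\|+\|a\|_1\nu+\delta\|f\|\lesssim\|\tilde a\|_1\nu. \tag{6}$$

Write $\tilde a=a_{\rm in}a_{\rm out}$. The zeros of $a_{\rm in}$ lie in $K^{2\kappa}$, so $\hat f\in\mathcal L_r(K^{2\kappa})$ and $\|a_{\rm in}\|_1\lesssim1$. Each zero $\alpha$ of $a_{\rm out}$ is at distance more than $\kappa$ from $K$. For $z\in K^{\kappa/2}$, this gives
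$$1+|\alpha|\le\{1+2(1+R)/\kappa\}\,|z-\alpha|.$$
Multiplying over these zeros shows that $\|\tilde a\|_1\lesssim|a_{\rm out}(z)|$ on $K^{\kappa/2}$.

For $0\le j<2r$, apply Lemma 6 to $\chi$ and $z^j/a_{\rm out}(z)$. We obtain $P_j$ of degree less than $r$ such that
$$\|P_j\|_1\lesssim1/\|\tilde a\|_1,\qquad P_j\tilde a\equiv z^ja_{\rm in}\pmod\chi.$$
Whenever $t,\dots,t+2r-1\in J_2$, inequality (6) therefore gives
$$|(a_{\rm in}(S)f)_{t+j}|=|(P_j(S)\tilde a(S)f)_t|\lesssim\nu.$$
Every index of $J_2$ is of the form $t+j$ for such $t$ and $j$. Hence $\|a_{\rm in}(S)x\|\lesssim\nu$.

By Lemma 7, the distance from $x$ to the kernel of $a_{\rm in}(S)$ in the maximum norm is $\lesssim\nu$. Orthogonal projection loses at most a factor $\sqrt n$. Thus $\|\hat f-x\|_{J_2}\lesssim\nu$, and the claim follows. ∎

**Proof of Lemma 4:** Take $c_0$ large enough that $Q$ dominates the implied factors below.

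If $f+e=f'+e'$ are two decompositions, then $g=f-f'\in\mathcal L_{2r}(K)$ has at most $2s$ nonzero entries. Lemma 1(iii) and (i) give $\|g\|\le QX\varepsilon_2\|g\|\le\|g\|/2$. So $g=0$, and the model is identifiable.

Next, Lemma 1 gives
$$\|e\|_{J_2}\lesssim N_2(y-\xi)+N_2(f)\lesssim U_2(\|y\|+\sigma)+\varepsilon_2\|f\|.$$
Combining this with $\|f\|\le X(\|y\|+\sigma+\|e\|_{J_2})$ and (3), we obtain
$$\|f\|\le2G(\|y\|+\sigma). \tag{7}$$

Let $g^{(i)}=f-\hat f$ after $i$ cycles. It belongs to $\mathcal L_{2r}(K^{2\kappa})$ for every $i\ge0$. Lemmas 2 and 3 and condition (3) yield
$$\|g^{(i+1)}\|\le\tfrac12\|g^{(i)}\|+G\{\sigma+\delta(1+\|f\|)\}. \tag{8}$$
Since $g^{(0)}=f$ and $\delta=2^{-I}$, inequalities (7) and (8) imply
$$\|g^{(I)}\|\le2G\sigma+\delta\{2G+6G^2(\|y\|+\sigma)\}\le3G\sigma+2^{-b}.$$

It remains to bound the running time. The bounds above hold with any valid noise level $\sigma$, and we first reduce to a bound on $\hat e$ that does not involve $\sigma$. In Step 2, comparison with $v=0$ gives $N_2(\hat e)\le2N_2(x)$ before rounding. Hence $\|\hat e\|_{J_2}\lesssim U_2\|y-\hat f\|+1$. In Step 3, $\|\hat f\|\le X\sqrt n\,\|y-\hat e\|_{J_2}$. Magnitudes therefore grow by at most a factor $G^{O(1)}$ per cycle.

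The only quantity passed from Step 2 to Step 3 is $\hat e$ on $J_2$, and it is rounded to multiples of $\delta$. Its bit length is thus polynomial in all cycles. Each cycle consists of a fixed number of rational least squares problems, one approximate factorization and one run of a recurrence. ∎

**Proof of Theorem 1:** It suffices to treat $n=Ak$. A longer window can be covered by windows of this length, and model (1) holds on each of them. The same remark applies to Theorems 2 and 3.

By Assumption A, some path from zero to infinity has positive distance from $K$. Choose $\kappa$ so that $K^{4\kappa}$ misses this path, and then choose $R$. Filling in the bounded components of the complement of $K^{4\kappa}$ gives a compact set that omits zero and has connected complement.

By Runge's theorem, $1/z$ is a uniform limit of polynomials $q$ on this set. Taking $u=1-zq$ gives a polynomial with rational coefficients such that $u(0)=1$ and $|u|\le1/2$ on $K^{4\kappa}$. Inversion maps the path to another path between zero and infinity. The same argument therefore gives $v$ with $v(0)=1$ and $|v(1/z)|\le1/2$ on $K^{4\kappa}$.

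Choose positive integers $d$ and $h$ such that both degrees are at most $d$ and $\|u\|_1,\|v\|_1\le2^{h-1}$. All these choices depend only on $K$. Let $A$ be a multiple of $16dh$, and put $m=n/(4dh)$.

Let $J_1$ and $J_2$ be the whole window. In the first bank, use $u(z)^{hm}$ for $t<n/2$ and $v(1/z)^{hm}$ for $t\ge n/2$. In the second, use the exponent $m$ in place of $hm$. Each filter reaches at most $n/4$ steps, in the direction of the farther end, so it stays in the window. We may take
$$\varepsilon_1=2^{-hm},\quad U_1=2^{h^2m},\quad\varepsilon_2=2^{-m},\quad U_2=2^{(h-1)m},\quad X=1.$$

The left side of (3) is then
$$2\big\{(AR/\kappa)^{c_0}\,2^{-A/(4dh)}\big\}^k.$$
This is at most $1/2$ for all $k\ge1$ once $A=A_K$ is large enough. Also $3G\le C_K^k$ for a constant $C_K$, and the banks have bit length polynomial in $n$. Lemma 4 completes the proof. ∎

**Proof of Corollary 1:** Apply Theorem 1 with $r=s=\lfloor n/(2A_K)\rfloor$. Every sparsest decomposition obeys these bounds, so identifiability gives uniqueness. Round $\theta$ to $b+O_K(n)$ binary places, compute $\hat f$, and subtract to estimate $e$. Rational numbers of at most $b$ bits are recovered by continued fractions from approximations with error $2^{-2b-2}$. ∎

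**Proof of Theorem 2:** Decreasing $\gamma$ by at most a factor of two, assume that it is a power of two. Put $R=2$, $\kappa=\gamma^2/1024$ and $\beta=\gamma^2/4$. Let $A$ be a multiple of 16 and put $m=n/16$. With $T_m$ the Chebyshev polynomial, define
$$\zeta(z)=\frac{1-(z+z^{-1})/2}{2-\beta},\qquad W(z)=T_m(\zeta(z))^2=\sum_{|i|\le2m}W_iz^i.$$

Since $W\ge0$ on the unit circle, $|W_i|\le W_0$ for all $i$. Also $\zeta(-1)\ge1+\beta/2$, so
$$T_m(\zeta(-1))\ge\tfrac12(1+\sqrt\beta)^m\ge\tfrac12e^{m\gamma/3}.$$
It follows that
$$W_0\ge\frac{W(-1)}{4m+1}\ge\frac{e^{2m\gamma/3}}{4(4m+1)}.$$

On $K$ we have $\zeta\in[0,1]$, because $1+\cos\gamma\le2-\beta$. On $K^{4\kappa}$, the value of $\zeta$ is within $4\kappa$ of $[0,1]$. Write $\zeta=(\phi+\phi^{-1})/2$ with $|\phi|\ge1$. Then
$$\cosh\log|\phi|=\tfrac12(|\zeta-1|+|\zeta+1|)\le1+4\kappa,$$
so $\log|\phi|\le\sqrt{8\kappa}$. Since $|T_m(\zeta)|\le|\phi|^m$, we get $|W|\le e^{m\gamma/5}$ on $K^{4\kappa}$.

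Use the filter $W/W_0$ in both banks, with $J_1=[n/8,7n/8)$ and $J_2=[n/4,3n/4)$. The filter reaches $n/8$ steps in each direction. Thus the first bank stays in the window and the second reads only indices in $J_1$. The parameters satisfy
$$U_1=U_2=4m+1,\qquad\varepsilon_1=\varepsilon_2\lesssim e^{-7\gamma n/240}.$$

Next we bound $X$. Let $g\in\mathcal L_{2r}(K^{2\kappa})$ have annihilator $\chi$. The zeros of $\chi$ have moduli in $[e^{-4\kappa},e^{4\kappa}]$. For $j\le n$, the divided difference of $z^j$ at $i+1$ of these zeros is a sum of $\binom ji$ monomials of degree $j-i$. Its modulus is at most $e^{4\kappa n}n^i/i!$.

By Newton's formula, the remainder $P$ of $z^j$ modulo $\chi$ satisfies $\|P\|_1\lesssim e^{4\kappa n}$. Taking $t$ to be the left end of $J_2$ gives
$$|g_{t+j}|=|(P(S)g)_t|\lesssim e^{4\kappa n}\|g\|_{J_2}.$$
Reversing time handles the indices to the left of $J_2$. Hence we may take $X\lesssim e^{\gamma^2n/256}$.

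Since $7/240-1/256>1/40$, the left side of (3) is at most
$$\big\{(2048A/\gamma^2)^{c}\,e^{-\gamma A/40}\big\}^k$$
for an absolute $c$. So (3) holds with $A$ of order $\gamma^{-1}\log(2/\gamma)$. For this $A$ we have $\gamma^2n=O(k)$, and therefore $3G\le(2/\gamma)^{O(k)}$. As $1/\gamma\le n$, the set $F$ and the banks can be constructed in time polynomial in $n$. Lemma 4 applies. ∎

**Proof of Theorem 3:** Take $n=2r+2s$ and run Algorithm 2. In this proof, $\lesssim$ hides a factor $2^{cn}$, where $c$ is absolute and independent of $\rho$. The factors in Lemmas 5 and 7 are of this size.

A monic polynomial $\chi$ of degree $r$ with zeros in $K$ satisfies
$$\|\chi-(z-1)^r\|_1\le(2+\rho)^r-2^r\le3^r\rho,$$
so $\chi\in\mathcal A$. For $a,a'\in\mathcal A$ we have $\|aa'-(z-1)^{2r}\|_1\lesssim\rho$. Thus every $g$ annihilated by such a product obeys
$$\|\Delta^{2r}g\|\lesssim\rho\|g\|. \tag{9}$$
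This covers $g=f-\hat f$ in every cycle, and every difference of two members of $\mathcal L_r(K)$.

We also have
$$\|v\|\lesssim\|\Delta^dv\|\qquad\text{if }1\le d<n\text{ and }\|v\|_0\le n-d. \tag{10}$$
Indeed, Lemma 7 gives a polynomial $P$ of degree less than $d$ with $\|v-P\|\lesssim\|\Delta^dv\|$. The same bound holds for $|P|$ at $d$ zeros of $v$, and Lemma 5 extends it to the window.

In Step 2, put $g=f-\hat f$ and $\eta=\rho\|g\|+\sigma$. By (9) and Lemma 7, $g+\xi=P+\xi'$, where $P$ is a polynomial of degree less than $2r$ and $\|\xi'\|\lesssim\eta$. For $\deg E\le s$, the operator $\Delta^{2r+s}$ annihilates $EP$. Hence
$$N_1(E(g+\xi))\lesssim\eta\|E\|,\qquad N_2(g+\xi)\lesssim\eta.$$
Clearly $N_2(v)\lesssim\|v\|$ for all $v$. By (10), $\|v\|\lesssim N_1(v)$ when $\|v\|_0\le s$, and $\|v\|\lesssim N_2(v)$ when $\|v\|_0\le2s$. These are all the properties of the seminorms used in the proof of Lemma 2. That proof therefore gives $\|\hat e-e\|\lesssim\eta+\delta$.

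In Step 3, the annihilator of $f$ is feasible, so $\|a_{\rm in}(S)x\|\lesssim\eta+\delta$. By Lemma 7, the new error $g'$ satisfies
$$\|g'\|\le2^{cn}(\rho\|g\|+\sigma+\delta).$$
Applying (10) to $e$ and (9) to $f$ also gives
$$\|f\|\le2^{cn}(\|y\|+\sigma+\rho\|f\|).$$
Finally, the difference $g$ of the low-order parts of two decompositions satisfies $\|g\|\le2^{cn}\rho\|g\|$, again by (9) and (10).

Take $\rho=2^{-C(r+s)}$, with $C$ an integer large enough that $2^{cn}\rho\le1/3$. The last inequality gives identifiability. The preceding two give (7) and (8) with $G=2^{cn}$. The error bound and running time follow as in the proof of Lemma 4, since rational linear programs are solvable in polynomial time. ∎

**Proof of Theorem 4:** Suppose $g\ne0$ is a combination of at most $2r$ geometric sequences with ratios in $K$, and $\|g\|_0\le2s$. Splitting its terms gives $g=f-f'$ with $f,f'\in\mathcal L_r(K)$. Splitting its support gives $g=e'-e$ with $\|e\|_0,\|e'\|_0\le s$. Then $f+e=f'+e'$, and identifiability fails.

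For (i), take $2r$ distinct points of $K$ and put $n'=\min(n,2r)$. Their Vandermonde matrix with $n'$ rows has full row rank. So there is $g$ with $g_t=0$ for $t<n'-1$ and $g_{n'-1}=1$. It has at most $n-n'+1\le2s$ nonzero entries.

For (ii), part (i) covers $n<q$. Otherwise take $\lambda_j=-e^{i\pi(2j+1)/q}$ for $0\le j<q$. These points lie in $\Gamma_\gamma$ because $\pi/q\ge\gamma$. The sequence $g_t=\sum_j\lambda_j^{t+1}$ is nonzero exactly when $q$ divides $t+1$. It therefore has $\lfloor n/q\rfloor\in[1,2s]$ nonzero entries.

For (iii), take $\lambda\in K$. By reversing time if necessary, assume $|\lambda|\le1$. Put $M=\sigma\exp\{s(r-1)/n\}$ and
$$f_t=M\lambda^t(1-t/n)^{r-1}.$$
Then $f\in\mathcal L_r(K)$, $f_0=M$, and $|f_t|\le\sigma$ for $t\ge s$. The observation $y=0$ is consistent with both $f$ and $-f$. Any estimate is at distance at least $M$ from one of them. ∎

**Proof of Corollary 2:** Write $\Phi(x)=\sum_{j\le r'}c_jx^{d_j}$ with $r'\le r$. The sequence $f_t=\Phi(\alpha^t)$ has poles $\lambda_j=\alpha^{d_j}$. These lie within $2^{-C(r+s)}$ of one and are at least $\alpha-1$ apart.

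Since $|f_t|\le r2^{b+n}$, any reported value found to exceed this bound is wrong and can be replaced by zero. Theorem 3 then computes $f$ to any polynomial number of binary places in polynomial time.

The leading $j\times j$ Hankel determinant of $f$ vanishes for $r'<j\le r$. For $j=r'$ it equals
$$\prod_lc_l\prod_{i<l}(\lambda_i-\lambda_l)^2,$$
whose modulus is at least $2^{-br}(\alpha-1)^{r^2}$. Polynomial precision therefore identifies $r'$, and Cramer's rule gives $\prod_j(z-\lambda_j)$ to any polynomial precision. Its separated zeros determine the integers $d_j=\log\lambda_j/\log\alpha$. A Vandermonde system, whose determinant has modulus at least $(\alpha-1)^{r^2}$, then gives the coefficients. ∎
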